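# Recovering random point configurations in nearly linear time with a lifted preconditioned spectral gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a version of the preconditioned spectral gradient method that provably finds global minimizers of the stress function for random distance geometry problems. The $n$ points are independent samples from an absolutely continuous distribution with bounded connected support in $\mathbb R^\ell$. Distances below a fixed cutoff, except very short ones, are measured at random at any rate a constant factor above the connectivity threshold. The method works in a fixed dimension larger than $\ell$, damps a block diagonal preconditioner by local residuals, and takes a random step of negative curvature when a computable test fails. With parameters that depend on the model but not on $n$, it converges from every suitably scaled starting point at a linear rate independent of $n$. With $O(n\log n)$ exact distances, the expected cost of reaching stress $tol$ is $O(n\log n\,\log(n/tol))$. With inexact data it reaches a constant multiple of the stress of the true points. One extra dimension suffices below a stress level independent of $n$. We also show that low-stress local minimizers can occur in dimension $\ell$, and that without the preconditioner the lifted iteration cannot converge linearly unless it lands exactly in a subspace of dimension $\ell$.

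**Keywords:** spectral gradient method, preconditioning, multidimensional scaling, distance geometry, global optimization, nonmonotone line search

**AMS subject classification:** 90C26, 90C06, 65K05, 51K05

## 1. Introduction

Let $y_1,\dots,y_n\in\mathbb R^\ell$ be unknown points, and let $\delta_{ij}$ be measurements of some of their distances. The classical way to recover the points is to minimize the stress,

$$\min_{X\in\mathbb R^{n\times k}} f(X),\qquad f(X)=\frac1{2n}\sum_{i<j}w_{ij}\big(|x_i-x_j|-\delta_{ij}\big)^2, \tag{1}$$

where $x_i$ is the $i$th row of $X$ and $w_{ij}=0$ for pairs that are not measured. We are concerned with global minimization when $n$ is large and the measurements are sparse.

Luengo, Raydan, Glunt and Hayden [15] attack (1) with the preconditioned spectral gradient (PSG) method. It combines the Barzilai–Borwein step [1], the nonmonotone line search of [8,17], and a preconditioner with one small block per point [7]. Their theorems show that limit points are stationary. They leave two questions open. Can these ideas be built into a method that finds global minimizers of the stress? And when should the preconditioner be switched on?

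We answer both questions for the following random model. The points are independent samples from an absolutely continuous distribution with bounded connected support. Each pair whose distance lies between a small fixed number $\delta_0$ and a fixed cutoff $R$ is measured with probability $p$, where $p$ exceeds the connectivity threshold by any fixed factor. Below that threshold the data do not determine the points.

The preconditioner is on from the first iteration. The quantity to be tested is the ratio of the squared preconditioned gradient norm to the stress. When this ratio is small, a random step of negative curvature makes progress instead. For a search dimension $k$ and parameters independent of $n$, theorem 4.1 shows that, with high probability, every starting point with $f(X_0)\le f(0)$ gives

$$f(X_t)\le q^t f(X_0),\qquad q<1\ \text{ independent of } n.$$

This holds until the stress is within a constant factor of that of the true points. For exact data the method therefore converges to a global minimizer, at an expected cost that is nearly linear in the number of measurements. If the initial stress is below a constant, $k=\ell+1$ is enough.

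The stress is known to have nonglobal minimizers [20], and extra dimensions have long been used against them in chemistry [2]. Rigorous results on this device are recent and concern the *squared* stress with *all* distances known. Criscitiello, McRae, Rebjock and Boumal [4] obtained the first ones. Criscitiello [3] showed that $k\ge2(\ell+1)$ removes all nonglobal second order critical points, and Yan and Zhao [22] reduced this to $k\ge\ell+1$. McRae [16] studied unsquared losses of the type (1) in phase retrieval. These results describe critical points and give no iteration count. For incomplete data, the guarantees known to us use semidefinite programming [10,19] or a specially constructed starting point [18]. For generic rigidity of random graphs, the sharp threshold is in [14].

Extra dimensions make the Hessian singular at the solution. In matrix factorization this is known to slow gradient descent [21], and Zhang, Fattahi and Zhang [23] restore linear convergence with a preconditioner damped according to the current error. We borrow that idea. Their analysis rests on restricted conditioning assumptions of a kind that distance measurements do not satisfy uniformly in $n$ (see [4]), and we need a separate damping for each point. Testing curvature along a random coordinate follows [4,16]. The use of a spectral gap to compare sampled and complete sums follows [9].

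The paper is arranged as follows. Section 2 defines the preconditioner and analyzes one PSG step. Section 3 describes the random model and proves an error bound valid for all configurations in all dimensions. Section 4 presents the robust version of the algorithm and the main theorem. Section 5 shows what goes wrong without the extra dimension or without the preconditioner.

## 2. Basic algorithm

For an array $V$ with rows $v_i$ we write $v_{ij}=v_i-v_j$ and $\bar v=n^{-1}\sum_i v_i$. We also set

$$\langle V,V'\rangle=\frac1n\sum_i v_i\cdot v_i',\qquad \|V\|^2=\langle V,V\rangle,\qquad \mathcal S(t)=\frac1n\sum_{i<j}w_{ij}t_{ij}.$$

For $n\times n$ matrices, $\|\cdot\|$ is the spectral norm. The notation $A\lesssim B$ means $A\le CB$ with $C$ independent of $n$, $p$, $k$ and $X$. The matrix $W=(w_{ij})$ is symmetric and nonnegative with zero diagonal, and we assume

$$\sum_j w_{ij}\le 8,\qquad 0<\delta_0\le\delta_{ij}\le1\quad\text{whenever } w_{ij}>0. \tag{2}$$

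Then $f(0)\le2$, so every configuration has stress at most $2$ after a suitable scaling.

Put $d_{ij}=|x_{ij}|$, $r_{ij}=d_{ij}-\delta_{ij}$ and $\hat x_{ij}=x_{ij}/d_{ij}$. If $d_{ij}=0$, let $\hat x_{ij}=-\hat x_{ji}$ be any unit vector. Define

$$g_i=\sum_j w_{ij}r_{ij}\hat x_{ij},\qquad \rho_i=\Big(\sum_j w_{ij}r_{ij}^2\Big)^{1/2},\qquad G_i=\sum_j w_{ij}\hat x_{ij}\hat x_{ij}^T+\min\{1,\rho_i\}I .$$

Thus $g$ is the gradient of $f$ wherever $f$ is differentiable, and $\|\rho\|^2=4f$. The search direction is $z_i=-G_i^{-1}g_i$, with $z_i=0$ if $\rho_i=0$. Let

$$\|V\|_G^2=\frac1n\sum_i v_i^TG_iv_i,\qquad \Delta=-\langle g,z\rangle=\|z\|_G^2 .$$

The Cauchy–Schwarz inequality gives $|g_i\cdot v|\le\rho_i(v^TG_iv)^{1/2}$. Since also $G_i\preceq9I$, we have

$$z_i^TG_iz_i\le\rho_i^2,\qquad \Delta\le4f,\qquad \|g\|^2\le9\Delta,\qquad \langle g,V\rangle\le\sqrt\Delta\,\|V\|_G. \tag{3}$$

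**PSG step.** Given are an integer $M\ge0$ and numbers $\gamma\in(0,1)$, $0<\sigma_1<\sigma_2<1$ and $0<\alpha_{\min}\le1\le\alpha_{\max}$. The current point is $X_t$, with $\Delta>0$, and $\alpha\in[\alpha_{\min},\alpha_{\max}]$.

*Step 1:* Set $\lambda=1/\alpha$ and $F_t=\max_{0\le j\le\min(t,M)}f(X_{t-j})$.

*Step 2:* While $f(X_t+\lambda z)>F_t-\gamma\lambda\Delta$, multiply $\lambda$ by a number in $[\sigma_1,\sigma_2]$.

*Step 3:* Set $X_{t+1}=X_t+\lambda z$ and $\alpha=\langle z,g(X_{t+1})-g(X_t)\rangle/(\lambda\Delta)$. If $\alpha\notin[\alpha_{\min},\alpha_{\max}]$, set $\alpha=1$.

This is the basic iteration of [15] for our preconditioner. The blocks $G_i$ become singular near an exact solution when $k>\ell$. We therefore assume no uniform positive definiteness, and we impose no angle test on $z$. The next lemma replaces both.

**Lemma 2.1.** There is a constant $C_0$, depending only on $\delta_0$ and $\alpha_{\min}$, such that for $0<\lambda\le1/\alpha_{\min}$,
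$$f(X+\lambda z)\le f(X)-\lambda\Delta+C_0\lambda^2\Delta .$$

*Proof.* Fix a measured pair and drop the indices. For $v\in\mathbb R^k$ write $|x+v|=d+\hat x\cdot v+T$, where $T\ge0$. Then
$$\mathcal R:=(|x+v|-\delta)^2-r^2-2r\,\hat x\cdot v=|v|^2-2\delta T=2rT+(\hat x\cdot v+T)^2 .$$
In particular $\mathcal R\le|v|^2$. If $d\ge\delta_0/2$, then $T\le|v|^2/\delta_0$. If $d<\delta_0/2$, then $|r|\ge\delta_0/2$. In both cases
$$\mathcal R\lesssim(\hat x\cdot v)^2+\min\{1,|r|\}\,|v|^2+\min\{|v|^2,|v|^4\}.$$

Take $v=\lambda z_{ij}$ and sum over the pairs. By (2), $\sum_jw_{ij}\min\{1,|r_{ij}|\}\le8\min\{1,\rho_i\}$. If $\rho_i\le1$, then (3) gives $|z_i|^2\le\rho_i$. Hence $\min\{|z_i|^2,|z_i|^4\}\le\min\{1,\rho_i\}|z_i|^2$ for every $i$. It follows that $\mathcal S(\mathcal R)\lesssim\lambda^2\|z\|_G^2$. □

**Theorem 2.1.** Assume (2) and let $\theta>0$. If $\Delta\ge\theta f(X_t)>0$, the PSG step uses a bounded number of reductions of $\lambda$ and gives $f(X_{t+1})\le q_1F_t$. This bound and the constant $q_1<1$ depend only on $\theta$, $\delta_0$ and the parameters of the step.

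*Proof.* By lemma 2.1, every trial value $\lambda\le(1-\gamma)/C_0$ is accepted. The accepted value is therefore at least $\lambda_*=\min\{1/\alpha_{\max},\sigma_1(1-\gamma)/C_0\}$, and
$$f(X_{t+1})\le F_t-\gamma\lambda_*\theta f(X_t).$$
Lemma 2.1 and $\Delta\le4f$ also give $f(X_{t+1})\le Cf(X_t)$. Hence $(1+\gamma\lambda_*\theta/C)f(X_{t+1})\le F_t$. □

The hypothesis $\Delta\ge\theta f$ fails near nonglobal stationary points. To see what can be done there, we need to know how the stress controls the distance to the true configuration.

## 3. An error bound for the stress

### 3.1. The measurement model

Let $\pi$ be an absolutely continuous probability measure on $\mathbb R^\ell$ whose support is connected and has diameter at most $1$. Fix $R\in(0,1]$ and $\omega>0$, and put
$$m_R=\min_{y\in\operatorname{supp}\pi}\pi\{z:|z-y|\le R\}>0 .$$
The points $y_1,\dots,y_n$ are drawn independently from $\pi$, and $D_{ij}=|y_{ij}|$. Each pair with $\delta_0\le D_{ij}\le R$ is measured independently with probability $p=p(n)$, and then receives the weight $w_{ij}=1/(np)$. We assume

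$$n\,p\,m_R\ge(1+\omega)\log n. \tag{4}$$

The dissimilarities are arbitrary numbers in $[\delta_0,1]$. They are *exact* if $\delta_{ij}=D_{ij}$. We view the true configuration $Y$ in $\mathbb R^k$ by appending zero coordinates. "With high probability" means with probability tending to one as $n\to\infty$.

Condition (4) is sharp. If $npm_R\le(1-\omega)\log n$, the graph of measured pairs is disconnected with high probability [6, theorem 3], and its components can be moved independently.

Define $K_{ij}=n^{-1}\mathbf 1[D_{ij}\le R]$ and $K'_{ij}=n^{-1}\mathbf 1[\delta_0\le D_{ij}\le R]$.

**Lemma 3.1.** There are $\mu>0$ and an integer $m$, depending only on $\pi,R,\omega$, with the following property. For every $\nu>0$ there is $\delta_*>0$ such that, for all fixed $\delta_0\le\delta_*$ and $\nu'>0$, the following hold with high probability.

(a) $\sum_jw_{ij}\le8$ for all $i$.

(b) $\sum_jw_{ij}|a+b\cdot y_{ij}|\ge\mu(|a|+|b|)$ for all $i$, $a\in\mathbb R$ and $b\in\mathbb R^\ell$.

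(c) The indices split into sets $I_1,\dots,I_m$ with $n^{-1}\sum_{j\in I_s}|a+b\cdot y_{ij}|\ge\mu(|a|+|b|)$ for all $i,s,a,b$. Moreover $K_{ij}=1/n$ on $I_1\times I_1$, and for each $s>1$ it equals $1/n$ on $I_s\times I_{s'}$ for some $s'<s$.

(d) $\sum_{j:\,y_j\in B}w_{ij}\le\nu$ for all $i$ and all balls $B\subset\mathbb R^\ell$ of radius $\delta_0$.

(e) $\|W-K\|\le\nu$ and $\|W-K'\|\le\nu'$.

*Proof.* Note that $np\ge\log n$. Part (a) follows from the Chernoff bound.

For (b), normalize $|a|+|b|=1$ and consider, for $y$ in the support,
$$T(y,a,b)=\{z:\ \epsilon\le|y-z|\le R,\ \ |a+b\cdot(y-z)|\ge\epsilon\}.$$
On the support, this set differs from the ball of radius $R$ by a ball of radius $\epsilon$ and a slab of width $O(\epsilon)$. By absolute continuity we can choose $\epsilon$ so that $\pi(T)\ge m_R(1+\omega/2)/(1+\omega)$ uniformly in $y,a,b$. Require $\delta_*\le\epsilon$.

Given $y_i$, the number of measured neighbors of $i$ in $T(y_i,a,b)$ is binomial, with mean $\Lambda\ge(1+\omega/3)\log n$ for large $n$. It is below $\vartheta\Lambda$ with probability at most $\exp(-\Lambda(1-\vartheta+\vartheta\log\vartheta))$. For a small $\vartheta=\vartheta(\omega)$ this is at most $n^{-1-\omega/4}$. A union bound over $i$ and over an $\epsilon/2$-net of pairs $(a,b)$ gives (b), because $\Lambda\gtrsim np$.

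For (c), partition space into cubes of diameter $R/2$ and keep those of positive measure. Their closures cover the connected support, so they can be ordered in such a way that each cube after the first touches an earlier one. Let $I_s$ index the points in the cube $Q_s$. The integral $\int_{Q_s}|a+b\cdot(y-z)|\,d\pi(z)$ is positive and continuous on the compact set of normalized $(y,a,b)$. The uniform law of large numbers gives (c).

For (d), choose a finite family of balls of radius $2\delta_0$ such that every ball of radius $\delta_0$ meeting the support lies in one of them. Each has measure at most a number $\vartheta'$ that tends to $0$ with $\delta_0$. The probability that $i$ has $\nu np$ neighbors in a given ball of the family is at most $(\mathrm e\vartheta'/\nu)^{\nu np}$. This is at most $n^{-2}$ when $\delta_*$ is small, and (d) follows. The same family shows that, with high probability, the row sums of $K-K'$ are at most $\nu/2$.

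Finally, for a graph with independent edges of probability at most $p$, where $np\ge\log n$, the adjacency matrix is within $C\sqrt{np}$ of its mean in spectral norm with probability at least $1-1/n$ [12, theorem 5.2]. Conditioning on the points gives $\|W-K'\|\le C/\sqrt{np}\to0$, and (e) follows. □

### 3.2. The bound

For a configuration in $\mathbb R^k$, $k\ge\ell$, write
$$q_i=x_i-y_i=(u_i,\xi_i)\in\mathbb R^\ell\times\mathbb R^{k-\ell},\qquad \eta_i=|u_i|+\min\{|q_i|,|q_i|^2\}.$$
A small displacement in the extra dimensions changes distances only to second order, and $\eta_i$ weights it accordingly.

**Theorem 3.1.** There are $\nu_0>0$ and $C_1\ge1$, depending only on $\ell,\mu,m$, such that the following holds. Assume (a), (b), (c) and $\|W-K\|\le\nu\le\nu_0$. Then every configuration $X$, in every dimension $k\ge\ell$, can be moved rigidly so that
$$\|\eta\|^2\le C_1\big(f(X)+f(Y)\big).$$

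*Proof.* Implied constants in this proof depend only on $\ell,\mu,m$. Put
$$e_{ij}=d_{ij}^2-D_{ij}^2,\qquad \varepsilon_{ij}=|d_{ij}-D_{ij}|,\qquad s_i^2=\sum_jw_{ij}\varepsilon_{ij}^2,\qquad \zeta_i=|u_i|+|q_i|^2 .$$
Since $\|s\|^2\le8(f(X)+f(Y))$, it suffices to prove $\|\eta\|\lesssim\|s\|$. We shall use

$$\eta_i\le\zeta_i\le\eta_i+\eta_i^2,\qquad \eta_i^2\le4\zeta_i. \tag{5}$$

Let $A_{ij}=|x_i-y_j|^2-D_{ij}^2=|q_i|^2+2u_i\cdot y_{ij}$. Expanding $d_{ij}^2$ gives

$$e_{ij}=A_{ij}-2u_j\cdot y_{ij}-2q_i\cdot q_j+|q_j|^2,\qquad |A_{ij}|\le|e_{ij}|+2\zeta_j+2\sqrt{\zeta_i\zeta_j}. \tag{6}$$

*Alignment.* Let $\operatorname{av}$ denote averaging over $I_1$, and let $\kappa=\operatorname{av}_i\operatorname{av}_j|e_{ij}|$. Translate $X$ and $Y$ so that both have mean zero on $I_1$. Then $|y_i|\le1$ for all $i$. By (c), $|I_1|\ge\mu n$ and $\Sigma=\operatorname{av}\,y_iy_i^T\succeq\mu^2I$.

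Apply an orthogonal map to $X$ so that $\operatorname{av}\,y_ix_i^T=[\Gamma\ \ 0]$ with $\Gamma$ symmetric and positive semidefinite. Put $E=\Gamma-\Sigma$ and $P_{ij}=x_i\cdot x_j-y_i\cdot y_j$. On $I_1\times I_1$, the matrix $-2P$ is the double centering of $e$. Hence $\operatorname{av}\operatorname{av}|P_{ij}|\le2\kappa$ and $|\operatorname{av}P_{ii}|\le\kappa/2$. Also
$$\operatorname{av}\operatorname{av}P_{ij}\,y_iy_j^T=\Gamma^2-\Sigma^2=\Gamma E+E\Sigma .$$
Taking the Frobenius inner product with $E$ gives $\|E\|_F\le2\kappa/\mu^2$. Therefore
$$\operatorname{av}|q_i|^2=\operatorname{av}P_{ii}-2\operatorname{tr}E\lesssim\kappa .$$

Next, $\operatorname{av}_jP_{ij}y_j=\Gamma u_i+Ey_i$. If $\kappa\le\mu^4/4$, then $\Gamma\succeq\mu^2I/2$, and so $\operatorname{av}|u_i|\lesssim\kappa$. Otherwise $\operatorname{av}|u_i|\lesssim\sqrt\kappa\lesssim\kappa$. Thus $\operatorname{av}\zeta_i\lesssim\kappa$.

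*Propagation.* For $i\in I_s$, $s>1$, sum the inequality in (6) over $j\in I_{s'}$. Property (c) and Young's inequality give $\zeta_i\lesssim n^{-1}\sum_{j\in I_{s'}}(|e_{ij}|+\zeta_j)$. By induction on $s$,

$$\bar\zeta\lesssim\frac1n\sum_{i,j}K_{ij}|e_{ij}|. \tag{7}$$

The right side involves pairs that were not measured. The remaining two steps remove them.

*A pointwise bound.* We claim that
$$\frac{|A_{ij}|}{\max\{1,|q_i|\}}\le4\varepsilon_{ij}+3\eta_j+3\sqrt{\eta_i\eta_j}.$$
If $|q_i|,|q_j|\le1$, this follows from (6) and $|e_{ij}|\le4\varepsilon_{ij}$. Otherwise we factor the difference of squares to get $|A_{ij}|\le(\varepsilon_{ij}+|q_j|)(2+|q_i|)$. Here $|q_j|\le\eta_j$ if $|q_j|>1$, and $|q_j|\le\sqrt{\eta_i\eta_j}$ if $|q_j|\le1<|q_i|$. This proves the claim.

By (b), the left side summed against $w_{ij}$ is at least $\mu\eta_i/2$. Young's inequality then gives $\eta_i\lesssim s_i+(W\eta)_i$. Since $(K\eta)_i\le\bar\eta$, there is a constant $C_2$ with
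$$\eta_i\le C_2(\bar\eta+\chi_i),\qquad \chi_i=s_i+|((W-K)\eta)_i| .$$
We have $\|\chi\|\le\|s\|+\nu\|\eta\|$. For small $\nu_0$ it follows that

$$\|\eta\|\lesssim\bar\eta+\|s\|,\qquad \|\chi\|\lesssim\|s\|+\nu\bar\eta. \tag{8}$$

*Transfer to the measured pairs.* Call $i$ *regular* if $\eta_i\le2C_2\bar\eta$. For every other $i$ we have $\eta_i\le2C_2\chi_i$. Note that $|e_{ij}|\le2(\zeta_i+\zeta_j)$. By (5), $\zeta_j\le5\zeta_i$ whenever $j$ is regular and $i$ is not. Hence the pairs that contain an irregular index contribute to (7) at most a constant times
$$\|\chi\|+\|\chi\|^2\lesssim\|s\|+\|s\|^2+\nu\bar\zeta .$$

For regular $i$, (5) gives $\zeta_i\lesssim\bar\zeta$. Now
$$e_{ij}=(2y_i\cdot u_i+|q_i|^2)+(2y_j\cdot u_j+|q_j|^2)-2u_i\cdot y_j-2y_i\cdot u_j-2q_i\cdot q_j .$$
So on regular pairs $e_{ij}=\bar\zeta\,\phi_i\cdot\psi_j$ for vectors with $|\phi_i|,|\psi_j|\lesssim1$. Since $e_{ij}^2=\bar\zeta^2(\phi_i\otimes\phi_i)\cdot(\psi_j\otimes\psi_j)$, the bound on $\|W-K\|$ gives
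$$\frac1n\sum_{\rm reg}K_{ij}e_{ij}^2\le\frac1n\sum_{\rm reg}w_{ij}e_{ij}^2+C\nu\bar\zeta^2\lesssim(1+\bar\zeta)\|s\|^2+\nu\bar\zeta^2 .$$
In the last step we used $(d_{ij}+D_{ij})^2\lesssim1+\bar\zeta$ on regular pairs.

By the Cauchy–Schwarz inequality, (7) becomes
$$\bar\zeta\lesssim\|s\|+\|s\|^2+\|s\|\bar\zeta^{1/2}+\sqrt\nu\,\bar\zeta .$$
For small $\nu_0$ this gives $\bar\zeta\lesssim\|s\|+\|s\|^2$. Then $\bar\eta\le\min\{\bar\zeta,2\bar\zeta^{1/2}\}\lesssim\|s\|$, and (8) completes the proof. □

## 4. Robust version

We now add steps of negative curvature. Let $b_{ij}=\min\{5,\delta_{ij}/d_{ij}\}$, with $b_{ij}=5$ if $d_{ij}=0$, and define
$$a_i=\sum_jw_{ij}(b_{ij}-1),\qquad H_i=-a_iI+\sum_jw_{ij}b_{ij}\,\hat x_{ij}\hat x_{ij}^T .$$
Apart from the cap in $b_{ij}$, the matrices $H_i$ are the diagonal blocks of the Hessian. Given $c>0$, let
$$J=\{i:\lambda_{\min}(H_i)<-c\},$$
and let $N$ be the sparse symmetric matrix with entries $N_{ii}=\min\{a_i,2c\}$ and $N_{ij}=-w_{ij}(b_{ij}-1)$. For $\phi\in\mathbb R^n$,

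$$\mathcal S\big((b_{ij}-1)\phi_{ij}^2\big)=\langle\phi,N\phi\rangle+\frac1n\sum_i(a_i-2c)_+\,\phi_i^2. \tag{9}$$

Given $\tau>0$, we use two random displacements $V$.

- **Local trial.** For $i\in J$, let $v_i$ be $\pm\tau$ times a unit eigenvector for $\lambda_{\min}(H_i)$, with independent random signs. Set $v_i=0$ for $i\notin J$.
- **Global trial.** Apply $O(c^{-1}\log n)$ power iterations to $N+40I$ from a random start, and normalize the result to $\|\phi\|=1$. Obtain $\psi$ from $\phi$ by setting to zero the entries of modulus greater than $L=32/c$. Put $\pm\tau\psi$, with a random sign, in a random column of $V$, and zeros in the other columns.

**Global PSG algorithm for the stress ("robust" version).** Given are $X_0$, $tol\in(0,1)$, the parameters of the PSG step, and $c,\theta,\tau,f_{\rm low}>0$. Set $\theta'=c\tau^2\theta/8$, $\alpha=1$ and $t=0$.

*Step 1:* If $f(X_t)\le tol$, stop.

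*Step 2:* Compute $z$ and $\Delta$. If $\Delta\ge\theta f(X_t)$, obtain $X_{t+1}$ by a PSG step and go to step 5.

*Step 3:* Draw a local trial. If $f(X_t)>f_{\rm low}$, also draw a global trial.

*Step 4:* If a trial satisfies $f(X_t+V)\le(1-\theta')f(X_t)$, set $X_{t+1}=X_t+V$. Otherwise return to step 3.

*Step 5:* Increase $t$ by one and go to step 1.

**Remarks.**

(i) The test in step 2 takes the place of the user-supplied local test of [15]. It needs only quantities that the PSG step computes anyway.

(ii) For fixed $k$, a PSG step or a local trial costs $O(n^2p)$ operations, which is the order of the number of measurements. We count each $k\times k$ eigenproblem as $O(1)$ operations. A global trial costs a factor $\log n$ more.

(iii) For inexact data, $tol$ should reflect the noise level. We claim nothing about the iteration once $f(X_t)\le2000f(Y)$.

**Theorem 4.1.** Consider the model of section 3.1, with $\pi,R,\omega$ fixed and with (4) in force. There are $k_0$ and $\delta_*>0$ such that, for each fixed $\delta_0\le\delta_*$, one can choose $c,\theta,\tau,f_{\rm low}$ independently of $n$ and $p$ with the following property.

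With high probability, the conclusions below hold simultaneously for all dissimilarities in $[\delta_0,1]$ and all $X_0\in\mathbb R^{n\times k}$ satisfying either

(A) $k\ge k_0$ and $f(X_0)\le2$, or

(B) $k\ge\ell+1$ and $f(X_0)\le f_{\rm low}$.

Let $T$ be the first index with $f(X_T)\le\max\{tol,\,2000f(Y)\}$. Then:

(i) $f(X_t)\le q^tf(X_0)$ for $t\le T$, where $q<1$ does not depend on $n$, $p$ or $k$;

(ii) for fixed $k$, the expected number of operations needed to reach $X_T$ is $O(n^2p\log(n/tol))$;

(iii) after a rigid motion, $X_T$ satisfies $\|\eta\|^2\lesssim\max\{tol,f(Y)\}$. In particular, for exact data and $tol\le1/n$, we have $\max_i|x_i-y_i|\lesssim(n\cdot tol)^{1/4}$.

The constants are chosen in the following order. With $\nu_0$ and $C_1$ from theorem 3.1, set
$$c=\frac1{24C_1},\qquad k_0=\max\{\ell+1,\lceil80/c\rceil\},\qquad \nu=\min\{\nu_0,c/10\}.$$
Take $\delta_*$ from lemma 3.1 and fix $\delta_0\le\delta_*$. From now on, implied constants may depend on $\delta_0$. The numbers $f_{\rm low}$, $\tau$, $\theta$ and $\nu'\le c/32$ are chosen small below. We work on the event of lemma 3.1.

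### 4.1. The trial steps

**Lemma 4.1.** If $f_{\rm low}$ and $\tau$ are small enough, the following hold.

(i) If $f(X)\le f_{\rm low}$, then $\lambda_{\max}(N)\le3c$.

(ii) The local trial satisfies $\mathbb Ef(X+V)\le f(X)-c\tau^2|J|/(4n)$.

(iii) Let $k\ge k_0$ and $\lambda_{\max}(N)>6c$. With probability at least $1/2$, the vector $\phi$ is such that the global trial satisfies $\mathbb E[f(X+V)\mid\phi]\le f(X)-c\tau^2/4$.

*Proof.* Let $O$ be the off-diagonal part of $N$, so that $|O_{ij}|\le4w_{ij}$. Let $\|\phi\|=1$, and let $\psi$ be the truncation of $\phi$ at level $L$. The mean of $|\phi-\psi|$ is at most $1/L$, and the entries of $K'$ are at most $1/n$. With absolute values taken entrywise,

$$|\langle\phi,O\phi\rangle-\langle\psi,O\psi\rangle|\le8\big\langle|\phi-\psi|,W|\phi|\big\rangle\le8(1/L+\nu')\le c/2. \tag{10}$$

Since $|b_{ij}-1|\le5|r_{ij}|/\delta_0$, we have $|\langle\psi,O\psi\rangle|\lesssim\sqrt{f(X)}$. This is at most $c/2$ when $f(X)\le f_{\rm low}$ and $f_{\rm low}$ is small. The diagonal of $N$ is at most $2c$, which proves (i).

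For (ii) and (iii), fix a measured pair. Let $v^\perp$ be the component of $v$ orthogonal to $\hat x$, and put $h=|v^\perp|$. Minkowski's inequality gives $|x+v|+|x-v|\ge2\sqrt{d^2+h^2}$. Moreover
$$2\delta\big(\sqrt{d^2+h^2}-d\big)\ge\frac{\delta h^2}{d+h}\ge bh^2-\frac{25}{\delta_0}h^3\qquad(h>0).$$
Summing over the pairs, we obtain

$$\frac{f(X+V)+f(X-V)}2\le f(X)+\frac12\mathcal H(V)+\frac{25}{2\delta_0}\mathcal S(|v_{ij}|^3), \tag{11}$$

where $\mathcal H(V)=\mathcal S(|v_{ij}|^2-b_{ij}|v_{ij}^\perp|^2)$. In both trials $V$ and $-V$ have the same distribution.

In the local trial the cross terms have mean zero. Hence $\mathbb E\mathcal H(V)\le-c\tau^2|J|/n$, while $\mathcal S(|v_{ij}|^3)\le64\tau^3|J|/n$. This proves (ii).

For the global trial, note that $0\preceq N+40I\preceq74I$. For a positive semidefinite matrix and a random start, the expected relative error of the Rayleigh quotient after $s$ power iterations is $O(s^{-1}\log n)$ [11]. So $\langle\phi,N\phi\rangle\ge5c$ with probability at least $1/2$.

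In that event (10) gives $\langle\psi,N\psi\rangle\ge5c-2c-c/2\ge2c$. Now average over the column, and use (9) and $\mathcal S(\psi_{ij}^2)\le16$:
$$\tau^{-2}\,\mathbb E[\mathcal H(V)\mid\phi]=-\mathcal S\big((b_{ij}-1)\psi_{ij}^2\big)+\frac1k\mathcal S(b_{ij}\psi_{ij}^2)\le-2c+\frac{80}k\le-c .$$
Finally $\mathcal S(|v_{ij}|^3)\le32L\tau^3$, so (11) proves (iii). □

### 4.2. One of the three steps makes progress

Call a point $i$ *compressed* if $a_i>2c$. When $k\ge k_0$, every compressed point belongs to $J$, because

$$\lambda_{\min}(H_i)\le\frac{\operatorname{tr}H_i}k\le-a_i+\frac{40}k<-c. \tag{12}$$

With only one extra dimension, the same is true for a point that is nearly in equilibrium and whose neighbors are nearly in place.

**Lemma 4.2.** Let $k\ge\ell+1$. There is $\beta\in(0,1)$, depending only on $c$ and $\delta_0$, such that every compressed point with $|g_i|\le\beta^4$ and $(W\eta)_i\le\beta^4$ belongs to $J$.

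*Proof.* Call $j$ *displaced* if $|q_j|>\beta$. For such $j$ we have $\eta_j\ge\beta|q_j|$. The displaced neighbors of $i$ therefore satisfy $\sum w_{ij}\le\beta^2$ and $\sum w_{ij}|q_j|\le\beta^3$.

Write $(0,\xi_i)=h\mathbf e$, where $h\ge0$ and $\mathbf e$ is a unit vector orthogonal to $\mathbb R^\ell$. Then $\mathbf e\cdot x_{ij}=h-\mathbf e\cdot q_j$.

Suppose that $h>\beta$. If $j$ is not displaced, then $\mathbf e\cdot x_{ij}>0$, and
$$r_{ij}\,\mathbf e\cdot\hat x_{ij}\le(1-b_{ij})(h-\mathbf e\cdot q_j)\le(1-b_{ij})h+4\beta .$$
If $j$ is displaced, then
$$r_{ij}\,\mathbf e\cdot\hat x_{ij}\le h+|q_j|+1\le(1-b_{ij})h+5h+|q_j|+1 .$$
Summation gives
$$-\beta^4\le\mathbf e\cdot g_i\le-2ch+5\beta^2h+32\beta+\beta^3+\beta^2 .$$
If $5\beta^2\le c$, it follows that $h\le35\beta/c$. This bound also holds when $h\le\beta$.

Now take $\beta\le\delta_0/2$. Let $j$ be a neighbor that is not displaced and satisfies $|y_j-y_i-u_i|\ge\delta_0$. Then $d_{ij}\ge\delta_0/2$, so $|\mathbf e\cdot\hat x_{ij}|\le72\beta/(c\delta_0)$. By (d), all other neighbors have total weight at most $\nu+\beta^2$. Hence
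$$\mathbf e^TH_i\mathbf e\le-2c+5(\nu+\beta^2)+40\Big(\frac{72\beta}{c\delta_0}\Big)^2 .$$
Since $\nu\le c/10$, the right side is less than $-c$ for small $\beta$. □

The next proposition is the core of the argument. The constants in it are uniform in $n$, even when the error is concentrated on a few points.

**Proposition 4.1.** If $f_{\rm low}$, $\nu'$ and $\theta\le1/2$ are small enough, the following holds. Let $2000f(Y)\le f(X)\le2$. Suppose that $k\ge k_0$, or that $k\ge\ell+1$ and $f(X)\le f_{\rm low}$. Then at least one of the following is true:

(i) $\Delta\ge\theta f(X)$;

(ii) $|J|/n\ge\theta f(X)$;

(iii) $f(X)>f_{\rm low}$ and $\lambda_{\max}(N)>6c$.

*Proof.* Write $f=f(X)$ and assume that (iii) fails. By lemma 4.1(i), $\lambda_{\max}(N)\le6c$. The three statements are unchanged by rigid motions, so theorem 3.1 lets us assume $\|\eta\|^2\le2C_1f$. Put $\eta_i'=|((W-K')\eta)_i|$. Then

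$$(W\eta)_i\le\bar\eta+\eta_i',\qquad \|\eta'\|^2\le2C_1\nu'^2f. \tag{13}$$

We test the gradient against the direction $V$ with rows $v_i=(u_i,\xi_i/2)$. It satisfies
$$2x_{ij}\cdot v_{ij}=d_{ij}^2-D_{ij}^2+|u_{ij}|^2 .$$

*The slope along $V$.* Fix a measured pair, drop the indices, and put $o=|\delta-D|$. We claim that

$$2r\,\hat x\cdot v+(b-1)|u|^2\ge r^2-10|r|o-4o^2. \tag{14}$$

If $\delta\le5d$, then $r/d=1-b$, and the left side equals
$$(1-b)(d^2-D^2)=(1+b)r^2+(1-b)(\delta^2-D^2).$$
The claim follows from $|\delta^2-D^2|\le o(2\delta+o)$, $|1-b|\delta\le5|r|$ and $|1-b|\le4$.

If $\delta>5d$, then $b=5$ and $d<|r|/4$. We have $|u|\ge D-d\ge|r|-o$, so $|u|^2\ge r^2-2|r|o$. Also $|v|\le D+d\le\frac32|r|+o$. The left side is then at least $r^2-10|r|o$.

Now sum (14), using $\mathcal S(r^2)=2f$ and $\mathcal S(o^2)=2f(Y)\le f/1000$. This gives
$$\tfrac32f\le2\langle g,V\rangle+\mathcal S\big((b_{ij}-1)|u_{ij}|^2\big).$$
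Let $\mathcal A$ be the set of compressed points. By (9) and $a_i\le32$, the last term is at most
$$6c\|\eta\|^2+\frac{32}n\sum_{i\in\mathcal A}|u_i|^2,\qquad\text{and}\qquad 6c\|\eta\|^2\le f/2 .$$

If $i\in\mathcal A$, the neighbors with $b_{ij}>1$ have total weight greater than $c/2$. For each of them $d_{ij}<1$, and so $|u_i|\le|u_j|+2$. Therefore $|u_i|\le2+(2/c)(W\eta)_i\lesssim1+\eta_i'$. By (13),

$$f\le2\langle g,V\rangle+C\big(|\mathcal A|/n+\nu'^2f\big). \tag{15}$$

*The length of $V$.* We show that $\|V\|_G^2\lesssim f$. This is the step for which the preconditioner is needed. First, $|v_i|\le|q_i|$ gives
$$\min\{1,\rho_i\}|v_i|^2\le\rho_i\eta_i+\eta_i^2 .$$
Second, for every measured pair,
$$|\hat x_{ij}\cdot v_i|\lesssim\eta_i+\eta_j+|r_{ij}| .$$
Indeed, if $|q_i|>1$, the left side is at most $\eta_i$. Otherwise it is at most $1$, which suffices when $|q_j|>1$ or $d_{ij}<\delta_0/2$. In the remaining case it is at most
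$$|u_i|+|\xi_i||\xi_{ij}|/\delta_0\le\eta_i+(\eta_i+\sqrt{\eta_i\eta_j})/\delta_0 .$$
Summing these estimates gives $\|V\|_G^2\lesssim\|\eta\|^2+\|\rho\|^2\lesssim f$. Hence $\langle g,V\rangle\lesssim\sqrt{\Delta f}$ by (3).

*The compressed points.* If $k\ge k_0$, then $\mathcal A\subset J$ by (12). Otherwise $f\le f_{\rm low}$, and we choose $f_{\rm low}$ so that $\bar\eta\le\beta^4/2$. By lemma 4.2 and (13), each point of $\mathcal A\setminus J$ has $|g_i|>\beta^4$ or $\eta_i'>\beta^4/2$. In both cases, Chebyshev's inequality, (3) and (13) give
$$|\mathcal A|/n\le|J|/n+C(\Delta+\nu'^2f).$$

Insert the last two bounds in (15) and take $\nu'$ small. We obtain $f\lesssim\Delta+|J|/n$, so (i) or (ii) holds for small $\theta$. □

### 4.3. Proof of theorem 4.1

Every accepted step satisfies $f(X_{t+1})\le F_t$. Hence $f(X_t)\le f(X_0)$ for all $t$, and proposition 4.1 applies at each $t<T$.

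If the test in step 2 holds, theorem 2.1 gives $f(X_{t+1})\le q_1F_t$ after a bounded number of function evaluations.

If the test fails, alternative (ii) or (iii) of proposition 4.1 holds. Alternative (iii) can occur only in case (A). Lemma 4.1 and $f(X_t)\le2$ show that one of the trials satisfies
$$\mathbb Ef(X_t+V)\le(1-2\theta')f(X_t).$$
For the global trial, this expectation is conditional on an event of probability at least $1/2$. Since $f\ge0$, Markov's inequality shows that each execution of step 3 succeeds with probability at least $\theta'/2$. So the loop ends almost surely, and its expected length is at most $2/\theta'$.

In either case $f(X_{t+1})\le q_2F_t$, where $q_2=\max\{q_1,1-\theta'\}$. Induction gives
$$f(X_t)\le q_2^{\lceil t/(M+1)\rceil}f(X_0),$$
which proves (i).

It follows that $T=O(1+\log(1/tol))$, and that $f(X_t)>f_{\rm low}$ for only $O(1)$ values of $t$. Global trials occur only at those values, so remark (ii) gives assertion (ii).

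Assertion (iii) is theorem 3.1, together with $\eta_i\le\sqrt n\,\|\eta\|$ and $|q_i|\le\max\{\eta_i,\sqrt{\eta_i}\}$. □

## 5. Two ingredients that cannot be dropped

Throughout this section the data are exact, $\delta_0$ is small, and we work on the event of lemma 3.1.

### 5.1. The extra dimension

Case (B) of theorem 4.1 cannot be extended to $k=\ell$ by any method that stops at local minimizers.

**Proposition 5.1.** For every $\ell$ there is a measure $\pi$ as in section 3.1 with the following property. For $R=1$ and $p=1$, with high probability the stress has a local minimizer in dimension $\ell$ with $0<f=O(1/n)$.

*Proof.* Let $\pi_0$ be uniform on a small disc in a hyperplane (a point mass if $\ell=1$). Let $y^*$ be a nearby point off the hyperplane, and let $y'$ be its mirror image. The function
$$\Phi(x)=\int(|x-z|-|y^*-z|)^2\,d\pi_0(z)$$
vanishes only at $y^*$ and $y'$. Take closed balls $B'\subset B$ centered at $y'$, with different radii and with $y^*\notin B$. Then $\Phi\ge3\vartheta$ on $B\setminus B'$ for some $\vartheta>0$.

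Choose an admissible $\pi$, weakly close to $\pi_0$, whose support contains $y^*$. With high probability some sample point, say $y_1$, is as close to $y^*$ as we wish. For small fixed $\epsilon>0$, consider the compact set
$$\mathcal U=\Big\{X:\ x_1\in B,\ \ \frac1n\sum_{j>1}|x_j-y_j|^2\le\epsilon^2\Big\}.$$
With high probability, the terms of $2nf$ that contain $x_1$ add up to within $\vartheta$ of $\Phi(x_1)$, uniformly on $\mathcal U$.

Let $X$ minimize $f$ on $\mathcal U$. Then $x_1\in B'$, since otherwise moving $x_1$ to $y'$ would reduce $f$. Comparison with $(y',y_2,\dots,y_n)$ gives $f(X)=O(1/n)$. Here $q_i=u_i$, so theorem 3.1 provides a rigid motion $Q$ with $\|QX-Y\|=O(n^{-1/2})$.

For large $n$ we get $\|QY-Y\|\le3\epsilon$. The covariance of $Y$ is nondegenerate, so $Q$ moves the points of $B$ by $O(\epsilon)$. For small $\epsilon$, therefore, $QX$ is interior to $\mathcal U$ and is a local minimizer. If its stress were zero, theorem 3.1 would give $QX=Y$. This is impossible, because $Qx_1\in B$ and $y_1\notin B$. □

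### 5.2. The preconditioner

Consider iterations of the form

$$X_{t+1}=X_t-B_t\,g(X_t),\qquad B_t\in\mathbb R^{n\times n},\qquad \sup_t\|B_t\|<\infty. \tag{16}$$

The spectral gradient method with safeguarded steps has this form. So does the majorization method [13], up to translations.

**Proposition 5.2.** Let $k>\ell$. If no iterate of (16) lies in an affine subspace of dimension $\ell$, then $\sum_t\sqrt{f(X_t)}=\infty$. In particular, the convergence is not R-linear.

*Proof.* Fix $n$ and suppose that the sum is finite. For large $t$, all measured pairs have $d_{ij}\ge\delta_0/2$. Then $g(X_t)=S_tX_t$, where $S_t$ is the Laplacian matrix with weights $w_{ij}r_{ij}/d_{ij}$, and $\|S_t\|=O(\sqrt{f(X_t)})$.

Let $\Pi$ be the centering matrix. Then $\Pi X_{t+1}=(I-\Pi B_tS_t)\Pi X_t$. The $(\ell+1)$st singular value $\varsigma_t$ of $\Pi X_t$ is positive and satisfies
$$\varsigma_{t+1}\ge\big(1-O(\sqrt{f(X_t)})\big)\varsigma_t .$$
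It therefore stays bounded away from zero. But $f(X_t)\to0$, so theorem 3.1 gives $\varsigma_t\to0$, a contradiction. □

The faster rate in theorem 4.1 is due to the preconditioner and not to the trial steps. Indeed, $H_i\succeq-a_iI$ and $a_i\lesssim\sqrt{nf}$. So $J$ is empty once $nf$ is small, and by proposition 4.1 the robust algorithm then takes only PSG steps.

## 6. Final remarks

For the random model considered here, a block preconditioned spectral gradient iteration with trial steps minimizes the stress globally. It does so in nearly linear time, down to the sampling rate at which the points cease to be determined. The extra dimensions let the iteration escape, and the preconditioner removes the slow convergence that they cause.

For exact data, the dimension $k_0$ is needed for only a bounded number of iterations. By theorem 3.1, projecting a configuration of small stress $f$ onto its first $\ell+1$ principal axes leaves a stress $O(\sqrt f)$. Case (B) of theorem 4.1 then applies.

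The result has several limitations. The cutoff $R$ is fixed, and very short distances are left out. The constants $k_0$ and $q$ that our proof gives are poor, and they deteriorate as $R$ or $\omega$ decreases. The parameters $c,\theta,\tau,f_{\rm low}$ depend on the model. The proof uses the spectral step only through its safeguards, so it does not measure the practical advantage of that step. We report no numerical experiments. We do not know whether $k_0=\ell+1$ suffices in case (A).
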